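# Learning Wasserstein Ball Center: Sharp Thresholds and the Statistical Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Ball Center (WBC) is a fair summary of $N$ distributions: it minimizes the largest Wasserstein distance to any of them. Its algorithm takes the distributions as explicit input, whereas a group is often seen only through a few high-dimensional samples. We ask how good a center can be learned from samples. We use the 2-Wasserstein distance on Euclidean domains of diameter at most one, compare with the best of $L$ given candidate centers, and allow a small additive error $\varepsilon$ in the squared radius. The worst-case sample complexity has two sharp thresholds in the approximation factor for the radius. Factor $2$ takes $\Theta(\varepsilon^{-2}\log L)$ samples in total. Every factor in $[\sqrt{c^*},2)$ takes $\Theta(N\varepsilon^{-2}\log L)$ samples when $L\ge N$, even if the groups are sampled adaptively. Every factor below $\sqrt{c^*}$ takes a number of samples exponential in the dimension, once $N$ and $L$ are large enough. Here $c^*$ is the value of an explicit trigonometric problem, and $1.671<\sqrt{c^*}<1.674$.

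## 1. Introduction

Many learning tasks call for one distribution that represents several groups $\mu_1,\dots,\mu_N$. The **Wasserstein barycenter** (WB) of Agueh & Carlier (2011) minimizes the average transport cost, and may therefore lie far from a minority. Wang et al. (2025) proposed the **Wasserstein Ball Center** (WBC) as a remedy. For the quadratic cost, it minimizes

$$F(\nu):=\max_{1\le t\le N}W_2^2(\nu,\mu_t).\tag{1}$$

They gave a fast interior point method for explicit inputs and a fixed support.

Fairness, however, is owed to populations, and an underrepresented group is one from which we have little data. In high dimension, a small sample is typically far from its population in Wasserstein distance. Minimizing (1) over all $\nu$ is then hopeless, since for $N=1$ it amounts to learning an arbitrary distribution. As usual in learning theory, we fix **candidate centers** $q_1,\dots,q_L$, such as a net of a family of generative models. We look for a distribution $\hat\nu$, not necessarily a candidate, with

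$$F(\hat\nu)\le C\cdot\mathrm{OPT}+\varepsilon,\qquad \mathrm{OPT}:=\min_{j}F(q_j).\tag{2}$$

The factor $C$ refers to the squared radius, so the factor for the radius is $\sqrt C$.

Minimizing the empirical version of (1) over the candidates does not achieve (2). For example, let $\mu_1=q_1$ be uniform on $d$ orthogonal vectors of length $1/\sqrt2$, and let $q_2$ be the point mass at the origin. With fewer than $d/2$ samples, the empirical measure is closer to $q_2$. Yet $F(q_2)=1/2$ and $\mathrm{OPT}=0$. In this paper we determine which factors $C$ can be achieved without a curse of dimensionality, and at what cost.

### 1.1. Our Main Contributions

The answer is governed by the constant

$$c^*:=\max\ \Big\{s^2+\min\big(\cos\alpha+a\sin(\alpha+\beta),\ \cos\beta+s\sin(\alpha+\beta)\big)^2\Big\},\tag{3}$$

where the maximum is over $a,s,\alpha,\beta\ge0$ with $a^2+s^2=1$ and $\alpha+\beta\le\pi/2$. We show that $2.794<c^*\le2.8$.

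Consider domains of diameter at most one in $\mathbb R^d$. Fix $C\ge 1$, let $L\ge2$, let the failure probability be $\delta\le1/4$, and let $\varepsilon$ be small enough in terms of $C$. The worst-case **total** number of samples needed for (2) is as follows.

| Factor | Number of samples | Proved in |
|---|---|---|
| $C\ge4$ | $\Theta(\varepsilon^{-2}\log\frac L\delta)$ | Prop. 3.2, Thm. 4.3 |
| $c^*\le C<4$ | $O(N\varepsilon^{-2}\log\frac{NL}\delta)$ and $\Omega(N\varepsilon^{-2}\log\frac L\delta)$ | Thms. 3.1, 4.3 |
| $C<c^*$ | $\Omega(2^{d/2})$ | Thm. 4.1 |

The upper bounds hold in every dimension. The first two lower bounds hold for $d\ge\log_2L+2$. The last holds when $N$, $L$ and $d$ exceed constants depending on $C$. All lower bounds allow adaptive sampling, unlimited computation and an arbitrary output.

The table shows that fairness has two statistical costs. For WB, the factor $2$ is reached with a number of samples independent of $N$ (Remark 3.3). For WBC, such a budget gives only the factor $4$, which needs data from just one group. Moreover, with many groups no dimension-free budget goes below $c^*$.

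The main difficulty is that $F$ cannot be estimated from few samples, so the learner cannot tell which group it is treating badly. It has to hedge over both the best candidate and the worst-off group. Our analysis rests on the following observation:

*There are two ways to build a center that does not depend on this hidden pair, and each is an orthogonal projection in a Hilbert space. The smaller of their two errors is controlled by a problem in the plane.*

That planar problem is (3). We then realize its maximizer by an explicit instance built on the subcubes of a colored hypercube.

### 1.2. Related works

**Wasserstein centers.** Wang et al. (2025) introduced WBC, and Goodwin & Lewis (2026) study enclosing balls in geodesic spaces. Both take the inputs as known. For WB, estimation from samples of the inputs has been studied under finite support (Heinemann et al., 2022) and under smoothness (Li et al., 2026). We know of no earlier guarantee of the form (2) for WBC.

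**Hypothesis selection.** The closest earlier results concern one unknown distribution and total variation distance. Yatracos (1985) obtained the factor $3$. The optimal factor for unrestricted outputs is $2$ (Chan et al., 2014; Bousquet et al., 2019). It was reached with nearly optimal sample size by Bousquet et al. (2021), and with optimal sample size by Kale et al. (2026) and Aamand et al. (2026). Baraud (2021) treats other losses, including $W_1$ on an interval.

We borrow several ideas from this line of work. The use of the minimax theorem to produce tests, and the comparison behind Proposition 3.2, come from Bousquet et al. (2019). An entropic potential appears in Bousquet et al. (2021), and one fresh sample per round in Kale et al. (2026). Hiding an instance by the birthday paradox is also standard there. The constant $c^*$, the two-projection argument and the matching instance are new.

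**Learning from many groups.** If the loss is an expectation under each group, then $O(\varepsilon^{-2}(\log L+N\log(N/\delta)))$ adaptive samples suffice for a minmax objective (Haghtalab et al., 2022). Theorem 4.3 shows that this additive behavior fails for WBC at every factor $C<4$.

## 2. Preliminaries

**Some notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\langle g,\mu\rangle=\int g\,d\mu$. The quantity $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. It is convex in each argument. A **kernel** $K$ assigns a distribution $K(z,\cdot)$ to each point $z$, and $qK:=\sum_zq(z)K(z,\cdot)$.

**The learning model.** Let $\Omega\subset\mathbb R^d$ have $m$ points and diameter at most one. The learner knows $\Omega$ and distributions $q_1,\dots,q_L$ on it. The distributions $\mu_1,\dots,\mu_N$ on $\Omega$ are unknown. A **$(C,\varepsilon,\delta)$-learner with budget $S$** draws at most $S$ independent samples, choosing the group of each adaptively. It outputs a distribution $\hat\nu$ on $\mathbb R^d$ that satisfies (2) with probability at least $1-\delta$, whatever the groups are.

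Our sample bounds do not depend on $m$, so they extend to compact domains by rounding to a fine net. An infinite class of candidates can likewise be replaced by a $W_2$-net.

Let $\Omega_k$ be the set of averages of $k$ points of $\Omega$, with repetition allowed. Such supports come from Maurey's sampling argument, and were used for WB by Wang & Xie (2025).

The following facts about (3) are proved in Appendix A.

**Proposition 2.1.** *1) $2.794<c^*\le 14/5$. 2) There are $a,s,h\ge0$ and $\rho\in[0,1)$ such that*

$$a^2+s^2=1,\qquad (h-a)^2+(h-s)^2-2\rho(h-a)(h-s)=1,\qquad s^2+(1-\rho^2)h^2=c^*.\tag{4}$$

## 3. Our Learning Framework for WBC

In this section we prove the upper bounds.

**Theorem 3.1.** *Let $k,n\ge1$. Algorithm 1, with $\mathcal Y=\Omega_k$ and $C=(1+1/k)c^*$, draws $n$ samples from each group and solves $n$ linear programs of size $\mathrm{poly}(N,L,m^k)$. With probability at least $1-\delta$,*

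$$F(\hat\nu)\le\Big(1+\frac1k\Big)c^*\cdot\mathrm{OPT}+38\sqrt{\frac{\log(NL/\delta)}n}.$$

*In particular, $k=\lceil6/\varepsilon\rceil$ gives a $(c^*,\varepsilon,\delta)$-learner with budget $O(N\varepsilon^{-2}\log(NL/\delta))$.*

**Proposition 3.2.** *There is a $(4,\varepsilon,\delta)$-learner that draws $O(\varepsilon^{-2}\log(L/\delta))$ samples, all from $\mu_1$.*

*Remark* 3.3. For comparison, replace $F$ by the WB objective $\sum_t\omega_tW_2^2(\cdot,\mu_t)$, where $\omega$ is a probability vector. Then the factor $2$ is reached with $O(\varepsilon^{-2}\log(L/\delta))$ samples from the pooled population $\sum_t\omega_t\mu_t$.

We prove Proposition 3.2 and Remark 3.3 in Appendix B.

**Roadmap of the proof for Theorem 3.1.** A hypothesis names a candidate and a group. Section 3.1 isolates a geometric condition, admissibility, on hypotheses that all predict the same distributions of the samples. Under this condition, a linear program (LP) returns a center together with tests that account for any disagreement between hypotheses. Section 3.2 evaluates these tests on fresh samples. Section 3.3 proves admissibility with the sharp constant.

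### 3.1. From Samples to LP

Fix a finite output set $\mathcal Y\subset\operatorname{conv}\Omega$ and a number $C\ge1$. Let $\Theta=[L]\times[N]$. For $\theta=(j,t)$, write $q_\theta=q_j$ and $t_\theta=t$.

Given kernels $K$ from $\Omega$ to $\Omega$ and $H$ from $\Omega$ to $\mathcal Y$, draw $Z\sim q_\theta$. Then draw $X\sim K(Z,\cdot)$ and $Y\sim H(Z,\cdot)$ independently given $Z$, and set

$$T_\theta(K):=\mathbb E|Z-X|^2,\qquad G_\theta(K,H):=\mathbb E|X-Y|^2 .$$

Both integrands lie in $[0,1]$, and $G_\theta(K,H)\ge W_2^2(q_\theta K,q_\theta H)$.

A **scenario** is a family $(K_{\theta,l})_{\theta\in\Theta,\,l\in[N]}$ of kernels on $\Omega$. Here $K_{\theta,l}$ describes how hypothesis $\theta$ transports its candidate to group $l$. The scenario is **consistent** if, for each $l$, the distribution $q_\theta K_{\theta,l}$ does not depend on $\theta$.

A **response** consists of a distribution $\nu$ on $\mathcal Y$, kernels $H_\theta$ with $q_\theta H_\theta=\nu$ for all $\theta$, and probability vectors $w_\theta$ on $[N]$. Its excess under $\theta$ is

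$$\Phi_\theta:=G_\theta(K_{\theta,t_\theta},H_\theta)-C\sum_{l}w_{\theta,l}\,T_\theta(K_{\theta,l}).$$

We call $(\mathcal Y,C)$ **admissible** if, for every strictly positive probability vector $\lambda$ on $\Theta$ and every consistent scenario, some response has $\sum_\theta\lambda_\theta\Phi_\theta\le0$.

To handle all scenarios, we add test functions $f_{\theta,l}$ on $\Omega$ and their centered versions:

$$0\le f_{\theta,l}\le u_{\theta,l}:=\mathbf 1[l=t_\theta]+Cw_{\theta,l},\qquad g_{\theta,l}:=f_{\theta,l}-\sum_{\theta'}\lambda_{\theta'}f_{\theta',l}.$$

Consider the problem

$$\min_{\nu,H,w,f}\ \sum_\theta\lambda_\theta b_\theta,\qquad b_\theta:=\max_{K_{\theta,1},\dots,K_{\theta,N}}\Big\{\Phi_\theta-\sum_l\langle g_{\theta,l},q_\theta K_{\theta,l}\rangle\Big\}.\tag{Test-LP}$$

The maximum separates over the rows of the kernels. So $b_\theta$ is a sum of $Nm$ maxima of $m$ affine functions, and (Test-LP) is an LP of size $\mathrm{poly}(N,L,m,|\mathcal Y|)$.

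**Lemma 3.4.** *If $(\mathcal Y,C)$ is admissible and $\lambda$ is strictly positive, then (Test-LP) has value at most $0$.*

*Proof.* The function $\sum_\theta\lambda_\theta\{\Phi_\theta-\sum_l\langle g_{\theta,l},q_\theta K_{\theta,l}\rangle\}$ is affine in $(\nu,H,w,f)$ and affine in the scenario. Both range over polytopes. By the minimax theorem, it suffices to make it nonpositive for each fixed scenario $K$.

Put $\mu_{\theta,l}=q_\theta K_{\theta,l}$ and $\bar\mu_l=\sum_\theta\lambda_\theta\mu_{\theta,l}$, and let $\mathrm{tv}_{\theta,l}$ be the total variation distance between them. Follow $K_{\theta,l}$ by a maximal coupling from $\mu_{\theta,l}$ to $\bar\mu_l$. This changes the endpoint with probability $\mathrm{tv}_{\theta,l}$ and yields a consistent scenario $\tilde K$.

Take the response that admissibility provides for $\tilde K$. Since the integrands lie in $[0,1]$, against $K$ this response satisfies

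$$\sum_\theta\lambda_\theta\Phi_\theta\le\sum_{\theta,l}\lambda_\theta u_{\theta,l}\,\mathrm{tv}_{\theta,l}.$$

Now let $f_{\theta,l}(x)=u_{\theta,l}\mathbf 1[\mu_{\theta,l}(x)>\bar\mu_l(x)]$. Then

$$\sum_{\theta,l}\lambda_\theta\langle g_{\theta,l},\mu_{\theta,l}\rangle=\sum_{\theta,l}\lambda_\theta\langle f_{\theta,l},\mu_{\theta,l}-\bar\mu_l\rangle=\sum_{\theta,l}\lambda_\theta u_{\theta,l}\,\mathrm{tv}_{\theta,l}.$$

Subtracting proves the lemma. □

### 3.2. Exponential Weights on Test-LP

We update $\lambda$ by exponential weights (Freund & Schapire, 1997), in the manner of Blackwell's (1956) approachability. Put $B=1+C$ and $\Lambda=\log(NL/\delta)$.

---

**Algorithm 1** Learner for WBC

**Input:** the candidates, the pair $(\mathcal Y,C)$, and $n,\delta$.

Let $\lambda$ be uniform on $\Theta$, and let $\eta=\sqrt{2\Lambda/n}/(3B)$. For $i=1,\dots,n$:

1. Solve (Test-LP) for $\lambda$, obtaining $\nu^{(i)}$, $g$ and $b$.
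2. Draw a fresh sample $x_l\sim\mu_l$ from each group.
3. Set $r^{(i)}_\theta=b_\theta+\sum_lg_{\theta,l}(x_l)$ for each $\theta$.
4. Multiply each $\lambda_\theta$ by $\exp(\eta r_\theta^{(i)})$ and normalize.

**Return:** $\hat\nu=\frac1n\sum_i\nu^{(i)}$.

---

**Lemma 3.5.** *If $(\mathcal Y,C)$ is admissible, then $F(\hat\nu)\le C\cdot\mathrm{OPT}+4B\sqrt{2\Lambda/n}$ with probability at least $1-\delta$.*

*Proof.* Since $\sum_lu_{\theta,l}=B$, we have $|\sum_lg_{\theta,l}(x_l)|\le B$. Also $|\Phi_\theta|\le B$, so $|b_\theta|\le2B$ and $|r^{(i)}_\theta|\le3B$.

The tests are centered, so Lemma 3.4 gives $\sum_\theta\lambda_\theta r^{(i)}_\theta\le0$ in each round, for every sample. By Hoeffding's lemma, the normalizing constant in line 4 is at most $\exp(9\eta^2B^2/2)$. The product of these constants equals $\frac1{NL}\sum_\theta\exp(\eta\sum_ir^{(i)}_\theta)$. Hence, for every $\theta$,

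$$\sum_ir_\theta^{(i)}\le\frac\Lambda\eta+\frac{9n\eta B^2}2=3B\sqrt{2n\Lambda}.$$

Given the past, $r^{(i)}_\theta$ lies in a fixed interval of length $2B$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\delta$,

$$\sum_i\mathbb E[r_\theta^{(i)}\mid\text{past}]\le4B\sqrt{2n\Lambda}\quad\text{for all }\theta.\tag{5}$$

Fix $\theta=(j,t)$. In the definition of $b_\theta$, take $K_{\theta,l}$ to be an optimal transport kernel from $q_j$ to the true group $\mu_l$. This gives

$$\mathbb E[r_\theta^{(i)}\mid\text{past}]=b_\theta+\sum_l\langle g_{\theta,l},\mu_l\rangle\ge\Phi_\theta\ge W_2^2(\nu^{(i)},\mu_t)-C\,F(q_j).\tag{6}$$

Average (6) over $i$, and apply (5) and the convexity of $W_2^2$. Since $j$ and $t$ are arbitrary, the lemma follows. □

### 3.3. Admissibility with the Sharp Constant

The constant $c^*$ enters through the following key lemma.

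**Lemma 3.6.** *Let $\mathcal U,\mathcal V$ be closed subspaces of a real Hilbert space, with orthogonal projections $P_{\mathcal U},P_{\mathcal V}$. Let $Z,M\in\mathcal U$ and $X',M'\in\mathcal V$. Put $a=\|M-Z\|$, $s=\|M'-X'\|$ and $D=\|Z-X'\|$. Then*

$$s^2+\min\big(\|M-P_{\mathcal V}M\|,\ \|M'-P_{\mathcal U}M'\|\big)^2\le c^*\max(a^2+s^2,\ D^2).$$

*Proof.* Put $e=M-P_{\mathcal V}M$ and $e'=P_{\mathcal U}M'-M'$. The claim is clear if either is zero. Otherwise the maximum on the right is positive, and we scale it to $1$.

Let $\hat e,\hat e'$ be the unit vectors along $e,e'$, and let $\gamma$ be the angle between them. Since $\mathcal U\perp\hat e'$, we have $\|P_{\mathcal U}\hat e\|\le\sin\gamma$. Since $\mathcal V\perp\hat e$, we have $\|P_{\mathcal V}\hat e'\|\le\sin\gamma$.

Write $Z-X'$ as $D$ times a unit vector, and let $\alpha_0,\beta_0$ be the angles from that vector to $\hat e,\hat e'$. Then $\gamma\le\alpha_0+\beta_0$, and

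$$\begin{aligned}\|e\|&=\langle\hat e,Z-X'\rangle+\langle\hat e,M-Z\rangle\le D\cos\alpha_0+a\sin\gamma,\\ \|e'\|&=\langle\hat e',Z-X'\rangle+\langle\hat e',X'-M'\rangle\le D\cos\beta_0+s\sin\gamma.\end{aligned}$$

Choose $\alpha\in[0,\alpha_0]$ and $\beta\in[0,\beta_0]$ with $\alpha+\beta=\min(\alpha_0+\beta_0,\pi/2)$. Then $D\cos\alpha_0\le\cos\alpha$, $D\cos\beta_0\le\cos\beta$ and $\sin\gamma\le\sin(\alpha+\beta)$. After increasing $a$ to $\sqrt{1-s^2}$, we obtain a feasible point of (3), which proves the bound. □

**Proposition 3.7.** *For every $k\ge1$, the pair $(\Omega_k,(1+1/k)c^*)$ is admissible.*

*Proof.* Fix $\lambda$ and a consistent scenario, and write $\bar\mu_l=q_\theta K_{\theta,l}$.

**Step 1: gluing two hypotheses.** Draw $\theta,\theta'$ independently from $\lambda$. Draw $Z\sim q_\theta$, and then $X'\sim K_{\theta,t_{\theta'}}(Z,\cdot)$. Given $(\theta,\theta')$, the point $X'$ has law $\bar\mu_{t_{\theta'}}$. This is also the second marginal of the coupling $q_{\theta'}(z)K_{\theta',t_{\theta'}}(z,x)$. Draw $Z'$ from this coupling conditioned on $x=X'$. Finally, using fresh randomness, draw

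$$X\sim K_{\theta,t_\theta}(Z,\cdot),\qquad X''\sim K_{\theta',t_{\theta'}}(Z',\cdot).$$

Put $U=(\theta,Z)$ and $V=(\theta',Z',X')$. By construction, $U$ is independent of $\theta'$. By consistency, $V$ is independent of $\theta$ and has the same law as $(\theta,Z,X)$.

We work in $L^2$ of $\mathbb R^d$-valued random variables. Let $\mathcal U$ and $\mathcal V$ consist of the functions of $U$ and of $V$, respectively. Set

$$M=\mathbb E[X\mid\theta,Z],\qquad M'=\mathbb E[X''\mid\theta',Z'],$$

and define $a,s,D$ as in Lemma 3.6. Then $\|X-M\|=\|X''-M'\|=s$. If $\kappa$ denotes the law of $t_\theta$, then

$$a^2+s^2=\sum_\theta\lambda_\theta T_\theta(K_{\theta,t_\theta}),\qquad D^2=\sum_\theta\lambda_\theta\sum_l\kappa_lT_\theta(K_{\theta,l}).\tag{7}$$

**Step 2: two centers.** Given $V$, let $Y$ be the average of $k$ fresh independent draws from the conditional law of $X$ given $V$. Then $Y\in\Omega_k$, and $Y$ is independent of $\theta$. Let $\nu$ be the law of $Y$, and let $H_\theta(z,\cdot)$ be its law given $\theta$ and $Z=z$. Independence gives $q_\theta H_\theta=\nu$ for all $\theta$.

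Given $U$, the point $X$ is independent of $(V,Y)$. Therefore

$$\sum_\theta\lambda_\theta G_\theta(K_{\theta,t_\theta},H_\theta)=\|X-Y\|^2=\Big(1+\frac1k\Big)\|X-P_{\mathcal V}X\|^2=\Big(1+\frac1k\Big)\big(s^2+\|M-P_{\mathcal V}M\|^2\big).$$

For the second center, let $Y'$ be the average of $k$ fresh draws from the law of $X''$ given $U$. It is independent of $\theta'$, so its law and its conditional laws given $(\theta',Z')$ form another valid choice of $\nu$ and $H$. Given $(\theta',Z')$, the point $X''$ is independent of $(U,Y')$. The same computation gives the cost

$$\|X''-Y'\|^2=\Big(1+\frac1k\Big)\big(s^2+\|M'-P_{\mathcal U}M'\|^2\big).$$

**Step 3: choosing the response.** Take the cheaper center. By Lemma 3.6, its cost is at most $(1+1/k)c^*\max(a^2+s^2,D^2)$. If $a^2+s^2\ge D^2$, let $w_\theta$ be the point mass at $t_\theta$. Otherwise let $w_\theta=\kappa$. In both cases, (7) gives $\sum_\theta\lambda_\theta\Phi_\theta\le0$. □

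Theorem 3.1 follows from Lemma 3.5 and Proposition 3.7, since $B\le6.6$ and $4\sqrt2\cdot6.6<38$. Its last sentence uses $\mathrm{OPT}\le1$.

## 4. Lower Bounds

We now show that both thresholds are sharp. We describe each instance at a convenient scale. On a domain of diameter at most $\Delta$, rescaling turns the additive error into $\Delta^2\varepsilon$.

### 4.1. The Threshold $c^*$

**Theorem 4.1.** *For every $1\le C<c^*$ there are positive $N_0,d_0,\varepsilon_0,c_0$, depending only on $C$, with the following property. For all $N,L\ge N_0$, $d>d_0$ and $\varepsilon\le\varepsilon_0$, there are a domain in $\mathbb R^d$ and $L$ candidates on which every $(C,\varepsilon,1/4)$-learner has budget at least $c_02^{d/2}$. One can take $N_0=O((c^*-C)^{-2})$.*

Groups and candidates can be repeated. So it suffices to treat $L=N$, where $N$ is the smallest power of two for which

$$\zeta:=3/\sqrt N\quad\text{satisfies}\quad\gamma:=c^*(1-4\zeta)-C>0.$$

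Take $a,s,h,\rho$ from Proposition 2.1.

**The high level idea.** One group, chosen at random, carries hidden labels. One candidate is within distance $1$ of all groups, whatever the labels are. However, any fixed point is at squared distance about $c^*$ or more, on average, from the support of the chosen group. Many independent copies of the labels keep the learner from finding that group.

**Step 1: the basic instance.** Index the groups, the candidates and the coordinates of the cube $\{0,1\}^N$ by $\mathbb F_2^{\log_2N}$. The **color** of a vertex $v$ is $\sum_{i:v_i=1}i$, as in the Hamming code. For $j\ne t$, flipping coordinate $j+t$ is a bijection from the vertices of color $j$ to those of color $t$.

Let $\mathcal J$ be the set of all $3^N$ subcubes, and put $p_J=\rho^{\dim J}(1-\rho)^{N-\dim J}$, with $0^0=1$. Summing coordinate by coordinate gives

$$\sum_{J\ni v,v'}p_J=\rho^{\operatorname{ham}(v,v')},\tag{8}$$

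where $\operatorname{ham}$ is the Hamming distance.

Let $P=2N3^N$ and $d_0=3^NP$. Denote the standard basis of $\mathbb R^{d_0}$ by $e_{J,i}$, for $J\in\mathcal J$ and $i\in[P]$. For a labeling $\ell\in[P]^{\mathcal J}$ and $\xi\in\{a,s\}$, define

$$\Psi_\xi(v,\ell)=\xi\sum_{J\ni v}\sqrt{p_J}\,e_{J,\ell_J}+h\sum_{J\not\ni v}\sqrt{p_J}\,e_{J,\ell_J}.$$

Let $\Omega^0$ be the set of all these points. In the following definitions, $\ell$ is uniform and $v$ is an independent uniform vertex of color $j$.

- $q_j^0$ is the law of $\Psi_a(v,\ell)$.
- $\bar\mu_j$ is the law of $\Psi_s(v,\ell)$.
- For a labeling $\tau$, the distribution $\mu_j^\tau$ is the law of $\Psi_s(v,\ell)$ after $\ell_J$ is overwritten by $\tau_J$ for every $J\ni v$.

**Lemma 4.2.** *1) The average of $\mu_j^\tau$ over all $\tau$ is $\bar\mu_j$.*

*2) $W_2^2(q_j^0,\mu_j^\tau)\le1$ for all $\tau$, and $W_2^2(q^0_j,\bar\mu_t)\le1$ for all $t\ne j$.*

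*3) Let $(j,\tau)$ be uniform, and let $\mathcal E$ be any event of probability at least $1/2$ on the same probability space. For every fixed $y\in\mathbb R^{d_0}$,*

$$\mathbb E\big[\operatorname{dist}(y,\operatorname{supp}\mu_j^\tau)^2\mid\mathcal E\big]\ge c^*(1-4\zeta).$$

*Proof.* Part 1 holds because overwriting by uniform labels leaves the labeling uniform.

For part 2, couple $q^0_j$ and $\mu_j^\tau$ through the same $(v,\ell)$. Only the subcubes $J\ni v$ contribute to the squared distance, each at most $p_J(a^2+s^2)$. The total is at most $1$. Next, couple $q_j^0$ and $\bar\mu_t$ through the same $\ell$ and the neighbor $v'$ of $v$ that has color $t$. By (8) and (4), the squared distance is

$$\sum_Jp_J\big((h-a)\mathbf 1[v\in J]-(h-s)\mathbf 1[v'\in J]\big)^2=1.$$

For part 3, choose for each $(j,\tau)$ a point $x=\Psi_s(v,\ell)$ of $\operatorname{supp}\mu_j^\tau$ nearest to $y$. Here $v$ has color $j$, and $\ell_J=\tau_J$ for $J\ni v$. Let primes denote an independent copy of the whole experiment. We exclude three events.

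- *Some $J$ has $\tau_J=\ell'_J$ or $\tau'_J=\ell_J$.* The labeling $\tau$ is uniform and independent of $\ell'$, and symmetrically. So this has probability at most $2\cdot3^N/P=1/N$.
- *$v=v'$.* The color of $v$ is uniform, so its law $\pi$ gives mass at most $1/N$ to each vertex. This event has probability at most $1/N$.
- *$v$ and $v'$ are adjacent.* Let $\Gamma(v)$ be the set of neighbors of $v$. Distinct vertices have at most two common neighbors. By Cauchy–Schwarz, the square of this probability is at most
$$\sum_v\pi(v)\pi(\Gamma(v))^2=\sum_{u,u'}\pi(u)\pi(u')\,\pi(\Gamma(u)\cap\Gamma(u'))\le\frac1N+\frac2N.$$

As $N\ge4$, the three events have total probability at most $2/N+\sqrt{3/N}\le\zeta$.

Outside them, $\ell_J\ne\ell'_J$ whenever $J$ contains $v$ or $v'$, and $\varrho:=\rho^{\operatorname{ham}(v,v')}\le\rho^2$. By (8), the subcubes containing both vertices have weight $\varrho$, and those containing exactly one have weight $2(1-\varrho)$. Hence

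$$|x-x'|^2\ge2\varrho s^2+2(1-\varrho)(s^2+h^2)\ge2s^2+2(1-\rho^2)h^2=2c^*.$$

Conditioned on $\mathcal E\cap\mathcal E'$, the points $x,x'$ are independent and identically distributed, and the excluded events have probability at most $4\zeta$. Thus

$$\mathbb E\big[|y-x|^2\mid\mathcal E\big]\ge\tfrac12\,\mathbb E\big[|x-x'|^2\mid\mathcal E\cap\mathcal E'\big]\ge c^*(1-4\zeta).\qquad\square$$

**Step 2: independent copies.** Let $\Delta=\operatorname{diam}\Omega^0$ and $A=2^{d-d_0}$. By a volume argument, the ball of radius $4\Delta$ in $\mathbb R^{d-d_0}$ contains points $u_1,\dots,u_A$ at pairwise distance at least $2\Delta$. We call them tags. The domain $\Omega=\Omega^0\times\{u_1,\dots,u_A\}$ has diameter at most $9\Delta$. Candidate $q_j$ is $q_j^0$ with an independent uniform tag.

Draw $j,\tau_1,\dots,\tau_A$ independently and uniformly. For $t\ne j$, let $\mu_t$ be $\bar\mu_t$ with an independent uniform tag. Let

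$$\mu_j=\frac1A\sum_{b=1}^A\mu_j^{\tau_b}\otimes\delta_{u_b}.$$

By Lemma 4.2(2), applied within each tag, $\mathrm{OPT}\le1$.

We claim that every fixed distribution $\nu$ on $\operatorname{conv}\Omega$ satisfies

$$\Pr\big[W_2^2(\nu,\mu_j)<C+\gamma\big]<1/2.\tag{9}$$

Take $y=(y_1,y_2)\in\operatorname{conv}\Omega$, and let $u_b$ be a tag nearest to $y_2$. Every other tag is at distance at least $\Delta$ from $y_2$, while every point of $\Omega^0$ is within $\Delta$ of $y_1$. So

$$\operatorname{dist}(y,\operatorname{supp}\mu_j)\ge\operatorname{dist}(y_1,\operatorname{supp}\mu_j^{\tau_b}).$$

Moreover, $W_2^2(\nu,\mu_j)\ge\int\operatorname{dist}(y,\operatorname{supp}\mu_j)^2\,d\nu(y)$. Suppose that the event in (9) had probability at least $1/2$. By Lemma 4.2(3), the mean of $W_2^2(\nu,\mu_j)$ conditioned on it would be at least $c^*(1-4\zeta)=C+\gamma$. This is a contradiction.

**Step 3: the samples do not help.** Put $\varepsilon_0=\gamma/(243\Delta^2)$, so that the additive error at our scale is at most $\gamma/3$. Suppose that a learner has budget $S$ with $S^2/A\le\min(1/4,\varepsilon_0)$. We may assume that it draws exactly $S$ samples. We may also project its output onto $\operatorname{conv}\Omega$, which increases no distance to a group.

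In every group the tag is uniform. So the tags of the $S$ samples can be drawn in advance, independently of the instance. They are distinct with probability at least $7/8$. Condition on any distinct sequence.

Each sample now meets a fresh $\tau_b$. By Lemma 4.2(1), a sample requested from group $t$ has first component distributed as $\bar\mu_t$, given $j$ and the past. Hence $\hat\nu$ is independent of the pair formed by $j$ and the labelings at unvisited tags.

Resample the labelings at the visited tags, turning $\mu_j$ into $\tilde\mu_j$. The new instance has the original law and is independent of $\hat\nu$, so (9) applies to it. The total variation distance between $\mu_j$ and $\tilde\mu_j$ is at most $S/A\le\varepsilon_0$. Whenever the learner succeeds, we therefore have

$$W_2^2(\hat\nu,\tilde\mu_j)\le W_2^2(\hat\nu,\mu_j)+81\Delta^2\varepsilon_0\le C+2\gamma/3.$$

By (9), it succeeds with probability at most $1/8+1/2<3/4$. Thus every learner has $S^2>A\min(1/4,\varepsilon_0)$, which proves Theorem 4.1. □

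### 4.2. The Threshold $4$

To beat the factor $4$, a learner must detect a single deviating group, and this forces it to test most groups separately. We use the paired perturbations of Paninski (2008).

**Theorem 4.3.** *For every $C\ge1$ there are $\varepsilon_0,c_0>0$ such that the following holds for all $N\ge1$, $L\ge2$, $\delta\le1/4$, $\varepsilon\le\varepsilon_0$ and $d\ge\log_2L+2$. There are a domain in $\mathbb R^d$ and $L$ candidates on which every $(C,\varepsilon,\delta)$-learner has budget at least*

$$c_0\,N\varepsilon^{-2}\log(L/\delta)\ \text{ if }C<4,\qquad c_0\,\varepsilon^{-2}\log(L/\delta)\ \text{ if }C\ge4.$$

*Proof.* Take a power of two $A$ with $L-1\le A<2L$, and distinct rows $\sigma_1,\dots,\sigma_{L-1}\in\{\pm1\}^A$ of a Hadamard matrix. Choose $u_1,\dots,u_A$ at pairwise distance at least $1$ in the ball of radius $2$ in $\mathbb R^{d-1}$. The domain $\{u_1,\dots,u_A\}\times\{-\frac12,0,\frac12\}$ has diameter at most $5$, so the additive error is $25\varepsilon$.

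For a parameter $\eta\le1/2$, define

$$\pi_0(u_b,\pm\tfrac12)=\frac1{2A},\qquad\pi_j(u_b,\pm\tfrac12)=\frac{1\pm\eta\sigma_j(b)}{2A}.$$

Then $W_2^2(\pi_0,\pi_j)=\eta/2$. Stopping the transported mass at the points $(u_b,0)$ gives a midpoint distribution whose squared distance to both is at most $\eta/8$.

Suppose first that $C<4$. Set $\eta=201\varepsilon/(1-\sqrt C/2)^2$, which is at most $1/2$ for small $\varepsilon_0$. The candidates are $\pi_0$ and the $L-1$ midpoints. In the *null* instance all groups equal $\pi_0$, and $\mathrm{OPT}=0$. In the *alternative* $(t,j)$, group $t$ is changed to $\pi_j$, and $\mathrm{OPT}\le\eta/8$.

Say that the learner *accepts* if $W_2(\hat\nu,\pi_0)\le5\sqrt\varepsilon$. Under the null it accepts with probability at least $3/4$. Under an alternative it accepts with probability at most $\delta$. Indeed, acceptance and success together would give $\sqrt{\eta/2}\le\sqrt{C\eta/8}+10\sqrt\varepsilon$, contrary to the choice of $\eta$.

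Let $S$ be the budget. Under the null, some group $t$ is sampled at most $S/N$ times in expectation. Put $n=\lfloor4S/N\rfloor$. Let $\mathcal E$ be the event that the learner accepts and samples group $t$ at most $n$ times. By Markov's inequality, $\Pr_0[\mathcal E]\ge1/2$, where the subscript $0$ refers to the null.

The event $\mathcal E$ depends on group $t$ only through its first $n$ samples. Let $R_j$ be their likelihood ratio under the alternative $(t,j)$, so that $\mathbb E_0[R_j\mathbf 1_{\mathcal E}]\le\delta$. Since the rows are orthogonal,

$$\mathbb E_0[R_jR_{j'}]=1\ \ (j\ne j'),\qquad\mathbb E_0R_j^2=(1+\eta^2)^n,\qquad\mathbb E_0R_j^{-1}=(1-\eta^2)^{-n}.$$

Let $\bar R$ be the average of the $R_j$. Two applications of Cauchy–Schwarz give

$$\frac1{16}\le\big(\mathbb E_0[(1-\bar R)\mathbf 1_{\mathcal E}]\big)^2\le\frac{e^{n\eta^2}-1}{L-1},\qquad\frac14\le\mathbb E_0[R_1\mathbf 1_{\mathcal E}]\cdot\mathbb E_0R_1^{-1}\le\delta e^{2n\eta^2}.$$

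Together they imply $n\eta^2=\Omega(\log(L/\delta))$, which is the first bound.

For $C\ge4$, take $\eta=201\varepsilon$ and the candidates $\pi_0,\dots,\pi_{L-1}$. In alternative $j$, let all groups equal $\pi_j$. Then $\mathrm{OPT}=0$ in every instance, and the same argument applies to all $n=S$ samples. □

## 5. Conclusion

We have located the two factors, $c^*$ and $4$, at which the sample complexity of learning a 2-Wasserstein ball center changes its behavior. Three questions remain open.

- For a fixed number of groups, our bounds place the first threshold between $c^*-O(N^{-1/2})$ and $c^*$, but do not determine it.
- The bounds in the middle regime differ by a logarithmic factor when $N$ is superpolynomial in $L/\delta$.
- Algorithm 1 is polynomial in $L$ and $m$ only for fixed $k$. We do not know whether $c^*$ can be approached in fully polynomial time.

## Impact Statement

Our results show that a center that looks fair on high-dimensional samples need not be fair to the populations behind them. The guarantees are relative to the chosen candidates, so they are useful only if some candidate serves every group well.

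## A. Proof of Proposition 2.1

Write $\sigma=\sin(\alpha+\beta)$, $\rho=\cos(\alpha+\beta)$, $E_1=\cos\alpha+a\sigma$ and $E_2=\cos\beta+s\sigma$.

1\) At $s=0.82$, $\alpha=22.15^\circ$ and $\beta=45.85^\circ$, both $E_1$ and $E_2$ exceed $1.4568$. Hence $c^*>2.794$.

For the upper bound, note that $2\cos\alpha+\cos\beta\le|2e^{i\alpha}+e^{-i\beta}|=\sqrt{5+4\rho}$. Using $\min(E_1,E_2)\le(2E_1+E_2)/3$ and Cauchy–Schwarz,

$$\min(E_1,E_2)^2\le\frac{(\sqrt{5+4\rho}+2\sigma a+\sigma s)^2}9\le\frac{25+20\rho+25\sigma^2}{54}\Big(\frac65+\frac85a^2+\frac35s^2\Big).$$

The first factor on the right equals $1-(5\rho-2)^2/54\le1$. Adding $s^2$ gives $c^*\le6/5+8/5=14/5$.

2\) Take a maximizer of (3). If $\beta=0$, then $E_1\le\sqrt{1+a^2}$ and the objective is at most $2$. If $\alpha=0$, then $E_1\le1+a$ and $E_2\le\sqrt{1+s^2}$, so the objective is at most

$$\min(2+2a,\ 3-2a^2)\le1+\sqrt3<2.794.$$

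Thus $\alpha,\beta>0$. It follows that $E_1=E_2$. Otherwise, a small change of $\alpha$ and $\beta$ that keeps their sum would increase the smaller of the two.

Put $h=E_1/\sigma$. Then $s^2+(1-\rho^2)h^2=c^*$, $h-a=\cos\alpha/\sigma$ and $h-s=\cos\beta/\sigma$. The middle equation of (4) is the identity

$$\cos^2\alpha+\cos^2\beta-2\cos\alpha\cos\beta\cos(\alpha+\beta)=\sin^2(\alpha+\beta).\qquad\square$$

## B. Proofs of Proposition 3.2 and Remark 3.3

In both proofs we run Algorithm 1 on a single distribution, so that $\Theta=[L]$, and we take $\mathcal Y=\Omega$.

**Proposition 3.2.** Use the distribution $\mu_1$ and $C=1$, and redefine $G_\theta(K,H)$ as $\mathbb E|Z-Y|^2$. Admissibility holds with $H_\theta=K_{\theta,1}$, which gives $\Phi_\theta=0$. Lemma 3.4 and the proof of (5) are unchanged, since they use only that $G_\theta$ is the mean of a $[0,1]$-valued function of $(Z,X,Y)$.

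The last bound in (6) becomes $\Phi_\theta\ge W_2^2(\nu^{(i)},q_j)-W_2^2(\mu_1,q_j)$. So $O(\varepsilon^{-2}\log(L/\delta))$ samples give, with probability at least $1-\delta$,

$$W_2^2(\hat\nu,q_j)\le W_2^2(\mu_1,q_j)+\varepsilon/2\quad\text{for all }j.$$

For the best candidate $q_j$ and any group $t$, the triangle inequality now yields

$$W_2^2(\hat\nu,\mu_t)\le2W_2^2(\hat\nu,q_j)+2W_2^2(q_j,\mu_t)\le4\,\mathrm{OPT}+\varepsilon.\qquad\square$$

**Remark 3.3.** Use the pooled distribution, the original $G_\theta$, and $C=2$. With $H_\theta=K_{\theta,1}$, the points $X$ and $Y$ are independent copies given $Z$. So $\mathbb E|X-Y|^2\le2\,\mathbb E|X-Z|^2$, which is admissibility.

In (6), take the kernel $\sum_t\omega_tK_t$, where $K_t$ is an optimal kernel from $q_j$ to $\mu_t$. Since $G_\theta$ and $T_\theta$ are linear in this kernel,

$$\Phi_\theta\ge\sum_t\omega_tW_2^2(\nu^{(i)},\mu_t)-2\sum_t\omega_tW_2^2(q_j,\mu_t).$$

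The claim follows from (5) and convexity. □
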